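\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The price of not splitting: optimal algorithms and lower bounds for three-operator monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Splitting algorithms for $0\in Ax+Bx+Cx$ evaluate the monotone Lipschitz operator $B$ and the cocoercive operator $C$ separately, in order to profit from the better behaviour of $C$. We determine what this separation is worth. Let $B$ be $L$-Lipschitz and let $C$ be the $M$-Lipschitz gradient of a convex function, with $L\le M$. Given $n$ evaluations of the sum $B+C$ and $m$ evaluations of $B$ alone, the best residual that a deterministic method can guarantee, per unit of initial distance, has the exact order
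\[
\frac{M}{n^2}+\min\Big\{\frac{\sqrt{ML}}{n},\ \frac{L}{m+1}\Big\}.
\]
Hence the known accelerated rates cannot be reached without splitting. Part of the acceleration nevertheless survives. We give a single-loop reflected algorithm that sees only $B+C$ and solves $\mu$-strongly monotone problems, $\mu\le L$, with $O(\mu^{-1}\sqrt{ML}\ln(1/\varepsilon))$ evaluations. This improves the standard $O(\mu^{-1}M\ln(1/\varepsilon))$ and is optimal. The algorithm does not require a decomposition to exist: it applies to every monotone Lipschitz operator of bounded circulation.

\medskip
\noindent\textbf{Key words}: Monotone inclusions; Operator splitting; Reflection; Acceleration; Oracle complexity.

\section{Introduction}

Many models in imaging, learning and game theory lead to a monotone inclusion whose terms differ greatly in regularity. Operator splitting rests on the belief that each term should then be handled on its own. We test this belief on the following problem.

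\medskip
\textbf{Problem 1.} On a real Hilbert space $H$, consider a maximally monotone operator $A:H\to2^H$, a monotone $L$-Lipschitz operator $B:H\to H$, and the $M$-Lipschitz gradient $C:H\to H$ of a convex function, where $0<L\le M$. The task is to
\begin{equation}\label{problem}
\text{find } x\in H \text{ such that } 0\in Ax+Bx+Cx.
\end{equation}

By the Baillon--Haddad theorem, $C$ is $(1/M)$-cocoercive. Cocoercive operators that are not gradients are discussed in Remark~\ref{rem-coco}.

One way to solve (\ref{problem}) is to form $F=B+C$ and use a two-operator method. Examples are Tseng's method \cite{Tseng}, the forward-reflected-backward method of Malitsky and Tam \cite{MT},
\begin{equation}\label{frb}
x_{k+1}=J_{\lambda A}(x_k-2\lambda Fx_k+\lambda Fx_{k-1}),
\end{equation}
and the method of Csetnek, Malitsky and Tam \cite{CMT},
\begin{equation}\label{shadow}
x_{k+1}=J_{\lambda A}(x_k-\lambda Fx_k)-\lambda(Fx_k-Fx_{k-1}).
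\end{equation}
For a $\mu$-strongly monotone problem, the standard bound for this approach is $O((M/\mu)\ln(1/\varepsilon))$ evaluations to reduce the distance to the solution by the factor $\varepsilon$; see, for instance, \cite{KLL}.

A second way keeps $B$ and $C$ apart. It was taken by Brice\~no-Arias and Davis \cite{BD}, by Malitsky and Tam \cite{MT}, by Cevher and V\~u \cite{CV}, and by Yu, Zong and Tang \cite{YZT}. The last authors observed that (\ref{shadow}) wastes the cocoercivity of $C$, and for this reason proposed the outer reflected forward-backward algorithm
\begin{equation}\label{orfb}
x_{k+1}=J_{\lambda A}(x_k-\lambda Bx_k-\lambda Cx_k)-\lambda(Bx_k-Bx_{k-1}).
\end{equation}
These four methods become forward-backward splitting when $B=0$, so none of them improves the order $M/\mu$. The order does improve when splitting is combined with Nesterov's acceleration. For variational inequalities, Chen, Lan and Ouyang \cite{CLO} obtained the gap bound $O(M/n^2+L/n)$, whose strongly monotone counterpart is
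\begin{equation}\label{splitrate}
O\big((\sqrt{M/\mu}+L/\mu)\ln(1/\varepsilon)\big).
\end{equation}
Sliding methods \cite{LO,KB} and the recent method of Lee, Ryu and Yun \cite{LRY} also accelerate through a decomposition of the operator.

These results compare particular algorithms. They leave open whether separate access to $B$ and $C$ is needed, or whether a better algorithm could extract the same benefit from $F$. The question also matters when $F$ is close to a gradient but no decomposition is available, as for the pseudo-gradient of a nearly potential game. We answer it as follows.

(a) \emph{Acceleration is possible without splitting.} A single-loop algorithm with one evaluation of $F$ and one resolvent per iteration has the gap bound $O(M/n^2+\sqrt{ML}/n)$. For $\mu\le M$ it has complexity
\begin{equation}\label{lumpedrate}
O\Big(\frac{\sqrt{M\max\{L,\mu\}}}{\mu}\ln\frac1\varepsilon\Big).
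\end{equation}
This holds for every monotone $M$-Lipschitz operator whose circulation is at most $L$ (Theorem~\ref{thm-main}). For smooth $F$ it suffices that the skew part of the Jacobian has norm at most $L$. The bound joins Nesterov's rate, at $L=0$, to the extragradient rate, at $L=M$.

(b) \emph{Splitting is necessary for (\ref{splitrate}).} No deterministic method that sees only $F$ can improve (\ref{lumpedrate}), even on affine problems (Theorem~\ref{thm-lower}). For $\kappa=M/\mu$ and $L=\sqrt{M\mu}$, the optimal order is $\kappa^{1/2}$ with splitting and $\kappa^{3/4}$ without it.

(c) \emph{There is no gradual trade-off.} Let $\mu\le L/4$ and omit the factor $\ln(1/\varepsilon)$. With $O(L/\mu)$ separate evaluations of $B$, the number of evaluations of $F$ drops to $O(\sqrt{M/\mu})$ (Theorem~\ref{thm-two}). With fewer than $L/(6\mu)$, it remains of order $\sqrt{ML}/\mu$. Without strong monotonicity, Theorem~\ref{thm-minimax} gives the formula in the abstract for all budgets $(n,m)$.

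The closest earlier results on (a) and (b) that we know concern special classes. For linear equations, polynomial iterations can be designed from the field of values \cite{Eiermann}. Azizian et al.\ \cite{Azizian} obtain local acceleration for games when the spectrum of the Jacobian lies in a thin ellipse. For convex-concave saddle problems, Wang and Li \cite{WL} reach (\ref{lumpedrate}) up to further logarithmic factors, by a multi-loop method that uses the partition into minimizing and maximizing variables. We know of no earlier bound of this order for general nonlinear monotone operators, and of no lower bound for mixed access to $F$ and $B$. Borrowed techniques are credited where they are used.

Section 2 defines circulation and collects the identities we need. Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bounds. Section 5 treats sums of several operators and completes the proof of (c). Section 6 lists open questions.

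\section{Preliminaries}

Our notation follows \cite{BC}. The graph and the set of zeros of $A$ are $\gra A$ and $\zer A$, and $J_{\lambda A}=(I+\lambda A)^{-1}$. For $\mu\ge0$, we call $A$ $\mu$-strongly monotone if $\ip{\xi-\xi'}{x-x'}\ge\mu\|x-x'\|^2$ for all $(x,\xi),(x',\xi')\in\gra A$.

We use three standard facts from \cite{BC}. Resolvents of maximally monotone operators are firmly nonexpansive. If $A$ is maximally monotone and $F:H\to H$ is monotone and continuous, then $A+F$ is maximally monotone, so its graph is sequentially weak-strong closed. Finally, Opial's lemma says that $\{y_k\}$ converges weakly to a point of a nonempty set $Z$ if $\|y_k-x\|$ converges for each $x\in Z$ and all weak sequential cluster points lie in $Z$.

For a continuous operator $F:H\to H$, put
\begin{gather*}
W(x,y)=\int_0^1\ip{F(x+t(y-x))}{y-x}\,dt,\\
D(y,x)=W(x,y)-\ip{Fx}{y-x},\qquad \omega(x,y,z)=W(x,y)+W(y,z)+W(z,x).
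\end{gather*}
Since $W(y,x)=-W(x,y)$, the circulation $\omega$ is invariant under cyclic permutations and changes sign under transpositions. If $F$ is a gradient, then $\omega=0$ and $D$ is the Bregman distance. Path integrals of monotone operators have been used before, for example in \cite{GM}.

\begin{definition}(Bounded circulation)
Let $M>0$ and $0\le L\le M$. The class $\cF(M,L)$ consists of the monotone $M$-Lipschitz operators $F:H\to H$ such that
\begin{equation}\label{circ}
|\omega(x,y,z)|\le L\|y-x\|\,\|z-x\|\qquad\text{for all }x,y,z\in H.
\end{equation}
\end{definition}

\begin{lemma}\label{lem-class}
\emph{(i)} In Problem 1, $C\in\cF(M,0)$, $B\in\cF(L,L)$ and $B+C\in\cF(2M,L)$.

\emph{(ii)} If $F$ is monotone, $M$-Lipschitz and continuously differentiable, and $\|F'(x)-F'(x)^*\|\le2L$ for all $x$, where $L\le M$, then $F\in\cF(M,L)$.
\end{lemma}

\begin{proof}
Let $F$ be Lipschitz, $a=y-x$ and $b=z-x$. Put $P(s,t)=\ip{F(x+sa+tb)}{a}$ and $Q(s,t)=\ip{F(x+sa+tb)}{b}$. By Green's formula for Lipschitz functions, $\omega(x,y,z)$ is the integral of $\partial_sQ-\partial_tP$ over the triangle $s,t\ge0$, $s+t\le1$, whose area is $1/2$. Both for $F=B$ and in case (ii), the integrand is bounded almost everywhere by $2L\|a\|\|b\|$. It remains to note that $\omega$ is additive in $F$ and vanishes for $C$.
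\end{proof}

\begin{lemma}\label{lem-id}
Let $F\in\cF(M,L)$. For all $x,y,z,z'\in H$, we have $0\le D(y,x)\le\frac M2\|y-x\|^2$ and
\begin{align}
\ip{Fy-Fx}{z-x}&=D(z,x)+D(x,y)-D(z,y)+\omega(x,y,z),\label{three}\\
\omega(x,y,z')&=\omega(x,y,z)+\omega(x,z,z')-\omega(y,z,z'),\label{four}\\
\|Fy-Fx\|&\le\sqrt{2MD(x,y)}+L\|y-x\|.\label{smooth}
\end{align}
\end{lemma}

\begin{proof}
The bounds on $D$ follow from $D(y,x)=\int_0^1\ip{F(x+t(y-x))-Fx}{y-x}\,dt$. To get (\ref{three}) and (\ref{four}), insert the definitions and use the antisymmetry of $W$. For (\ref{smooth}), assume $Fy\ne Fx$ and take $z=x+t(Fy-Fx)/\|Fy-Fx\|$ in (\ref{three}), with $t>0$. Then
\[
t\|Fy-Fx\|\le\tfrac M2t^2+D(x,y)+Lt\|y-x\|.
\]
Divide by $t$ and take the infimum over $t$.
\end{proof}

\begin{definition}(Methods)
An \emph{$(n,m)$-method} for Problem 1 is a deterministic procedure that is given $x_0\in H$ and the constants of the problem. It evaluates $F=B+C$ at most $n$ times and $B$ at most $m$ times, and then returns a point $\hat x$. The query points and their order may depend arbitrarily on earlier answers. All resolvents $J_{\lambda A}$, $\lambda>0$, may be used freely.
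\end{definition}

An evaluation of $C$ alone costs one evaluation of each kind.

\section{Main algorithm and convergence analysis}

In this section $A$ is maximally monotone and $F$ is any member of $\cF(M,L)$. Let $\nu_*=3\sqrt{M/L}$, with $\nu_*=+\infty$ if $L=0$. For $k\ge0$, set
\begin{equation}\label{param}
\begin{gathered}
\nu_k=\min\{k+1,\nu_*\},\qquad \lambda_k=\frac{\nu_k}{24M},\qquad \tau_k=\frac{6}{6+\nu_k},\qquad \rho_k=1-\tau_k,\\
\Delta_k=4M\lambda_k^2=\frac{\nu_k^2}{144M},\qquad \sigma_k=(1-L\Delta_k)\tau_k,\qquad t_k=\sum_{j=1}^k\lambda_j .
\end{gathered}
\end{equation}
Since $0\le\nu_k^2-\nu_{k-1}^2\le3\nu_{k-1}$, these numbers satisfy
\begin{equation}\label{facts}
\frac{\lambda_k}{\tau_k}=\lambda_k+\Delta_k,\qquad \frac{\lambda_k\rho_k}{\tau_k}=\Delta_k,\qquad L\Delta_k\le\frac1{16},\qquad \Delta_{k-1}\le\Delta_k\le\Delta_{k-1}+\frac{\lambda_{k-1}}2 .
\end{equation}
Since $\nu_k\ge\frac kn\min\{n,\nu_*\}$ for $1\le k\le n$, we also have
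\begin{equation}\label{time}
\frac1{t_n}\le\max\Big\{\frac{48M}{n^2},\ \frac{16\sqrt{ML}}{n}\Big\}.
\end{equation}

The algorithm starts from $u_0=y_0=z_0=x_0$ and $v_0=Fx_0$. For $k\ge1$ it computes
\begin{equation}\label{alg}
\left\{
\begin{aligned}
p_k&=Fy_{k-1}+\rho_k(Fy_{k-1}-v_{k-1}),\\
u_k&=J_{\frac{\lambda_k}{1+\sigma_k}A}\Big(\frac{z_{k-1}+\sigma_ky_{k-1}-\lambda_kp_k}{1+\sigma_k}\Big),\\
y_k&=\rho_ky_{k-1}+\tau_ku_k,\\
v_k&=\rho_kv_{k-1}+\tau_kFy_k,\\
z_k&=u_k-\lambda_k(1+\rho_k)(Fy_k-Fy_{k-1}).
\end{aligned}\right.
\end{equation}
The only new value of $F$ in iteration $k$ is $Fy_k$. The second line says that $0\in Au_k+S_ku_k$, where
\begin{equation}\label{model}
S_ku=p_k+\lambda_k^{-1}\big(u-z_{k-1}+\sigma_k(u-y_{k-1})\big).
\end{equation}

There are two reflections in (\ref{alg}). The last line is a one-step correction outside the resolvent, as in (\ref{shadow}) and (\ref{orfb}). The first line reflects $F$ against its own running average $v_{k-1}$. Acceleration comes from evaluating $F$ at the averages $y_k$, which lag about $1/\tau_k$ steps behind $u_k$. This lag is harmless for a gradient but destabilizes a rotation, and the first line compensates for it.

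For the analysis, define weights by $\pi_{0,0}=1$ and, for $k\ge1$, $\pi_{k,k}=\tau_k$ and $\pi_{k,j}=\rho_k\pi_{k-1,j}$ when $j<k$. Then $\sum_{j}\pi_{k,j}=1$, $y_k=\sum_j\pi_{k,j}u_j$ and $v_k=\sum_j\pi_{k,j}Fy_j$, where $j$ runs from $0$ to $k$. Given a reference point $x\in H$, put
\begin{gather*}
f_k=D(y_k,x),\qquad e_k=\sum_j\pi_{k,j}D(x,y_j),\qquad \Gamma_k=\sum_j\pi_{k,j}D(y_k,y_j),\qquad G_k=f_k+2e_k+\Gamma_k,\\
w_k=\|u_k-y_{k-1}\|,\qquad s_k=\sum_j\pi_{k,j}\|y_k-y_j\|,\qquad \Omega_k=\sum_j\pi_{k,j}\,\omega(x,y_j,y_k).
\end{gather*}
All of these except $\Omega_k$ are nonnegative. Finally, let $\Psi_k=\frac L2(\|y_k-x\|^2+s_k^2)-\Omega_k$ and
\begin{equation}\label{V}
V_k=\tfrac12\|z_k-x\|^2+\tfrac12\|y_k-x\|^2+\tfrac14s_k^2-\Delta_k\Psi_k+\big(\Delta_k+\tfrac{\lambda_k}2\big)G_k .
\end{equation}
The key lemma does not involve $A$.

\begin{lemma}\label{lem-main}
Let $u_1,u_2,\dots$ be arbitrary points of $H$, and define $p_k,y_k,v_k,z_k$ by the other four lines of (\ref{alg}). For every $x\in H$,
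\begin{equation}\label{Vbounds}
V_k\ge\tfrac12\|z_k-x\|^2+\tfrac7{16}\|y_k-x\|^2\quad(k\ge0),\qquad V_0\le\tfrac{25}{24}\|x_0-x\|^2,
\end{equation}
and
\begin{equation}\label{energy}
\lambda_k\ip{S_ku_k-Fx}{u_k-x}\ge V_k-V_{k-1}+Q_k\quad(k\ge1),
\end{equation}
where
\[
Q_k=\tfrac12\|u_k-z_{k-1}\|^2+\tfrac{\tau_k}8(w_k^2+s_{k-1}^2)+\big(\Delta_{k-1}+\tfrac{\lambda_{k-1}}2-\Delta_k\big)G_{k-1}\ge0 .
\]
\end{lemma}

\begin{proof}
Adding a constant to $F$ adds the same constant to $v_k$, $p_k$ and $S_k$, and changes none of $D$, $\omega$, $y_k$, $z_k$. After a translation we may therefore assume that $x=0$ and $Fx=0$. Write $g_j=Fy_j$. We drop the index $k$ from $\lambda,\tau,\rho,\Delta$ and put $\eta=L\Delta\le1/16$.

Applying (\ref{circ}) at the vertex $y_k$ gives $|\Omega_k|\le L\|y_k\|s_k$. Hence
\begin{equation}\label{Psi}
0\le\Psi_k\le L(\|y_k\|^2+s_k^2),
\end{equation}
which yields the lower bound in (\ref{Vbounds}). The bound on $V_0$ follows from $s_0=0$, $G_0\le\frac32M\|x_0\|^2$ and $\Delta_0+\lambda_0/2=1/(36M)$.

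Let $k\ge1$ and $\hat p_k=(1+\rho)g_k-\rho v_{k-1}$. By (\ref{alg}) and (\ref{model}),
\begin{equation}\label{decomp}
\lambda S_ku_k=\lambda\hat p_k+(z_k-z_{k-1})+(1-\eta)(y_k-y_{k-1}).
\end{equation}
We pair each of the three terms with $u_k$.

\emph{First term.} From $\tau u_k=y_k-\rho y_{k-1}$ and $\rho v_{k-1}=v_k-\tau g_k$ we get
\begin{equation}\label{expand}
\tau\ip{\hat p_k}{u_k}=2\ip{g_k}{y_k}-\rho(1+\rho)\ip{g_k}{y_{k-1}}-\ip{v_k}{y_k}+\rho^2\ip{v_{k-1}}{y_{k-1}}.
\end{equation}
Put $D_k=D(y_{k-1},y_k)$ and $\omega_k=\omega(0,y_{k-1},y_k)$. By (\ref{three}),
\begin{gather*}
\ip{g_k}{y_k}=f_k+D(0,y_k),\qquad \ip{g_k}{y_{k-1}}=f_{k-1}+D(0,y_k)-D_k-\omega_k,\\
\ip{v_i}{y_i}=f_i+e_i-\Gamma_i+\Omega_i\qquad(i=k-1,k).
\end{gather*}
After substitution in (\ref{expand}), the coefficient of $D(0,y_k)$ is $2-\rho-\rho^2=\tau(2+\rho)$. We eliminate $D(0,y_k)$ and $\omega_k$ through
\[
\tau D(0,y_k)=e_k-\rho e_{k-1},\qquad \Omega_k=\rho(\Omega_{k-1}+\omega_k-\chi_k),\qquad \chi_k:=\sum_{j<k}\pi_{k-1,j}\,\omega(y_j,y_{k-1},y_k).
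\]
The second relation follows from (\ref{four}) and $\omega(0,y_k,y_k)=0$. The result is the identity
\begin{equation}\label{identity}
\begin{aligned}
\tau\ip{\hat p_k}{u_k}={}&(f_k-\rho f_{k-1})+\big((1+\rho)e_k-2\rho e_{k-1}\big)+(\Gamma_k-\rho^2\Gamma_{k-1})\\
&+\rho(1+\rho)(D_k+\chi_k)+\rho(\Omega_k-\Omega_{k-1}).
\end{aligned}
\end{equation}
Thus the triangles with a vertex at the reference point enter only through the difference $\Omega_k-\Omega_{k-1}$. For the other triangles, $\|y_k-y_{k-1}\|=\tau w_k$ and (\ref{circ}) give $|\chi_k|\le L\tau w_ks_{k-1}$. Multiplying (\ref{identity}) by $\lambda/\tau$ and using (\ref{facts}), we obtain
\begin{equation}\label{first}
\lambda\ip{\hat p_k}{u_k}\ge\big(\Delta+\tfrac\lambda2\big)G_k-\Delta G_{k-1}+\Delta(1+\rho)D_k+\Delta(\Omega_k-\Omega_{k-1})-\eta\tau(w_k^2+s_{k-1}^2).
\end{equation}

\emph{Second term.} By (\ref{smooth}), $\Delta=4M\lambda^2$ and $L\le M$,
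\[
\tfrac12\|u_k-z_k\|^2\le\lambda^2(1+\rho)^2(2MD_k+L^2\tau^2w_k^2)\le\Delta(1+\rho)D_k+\eta\tau w_k^2 .
\]
Since $2\ip{z_k-z_{k-1}}{u_k}=\|z_k\|^2-\|z_{k-1}\|^2+\|u_k-z_{k-1}\|^2-\|u_k-z_k\|^2$, it follows that
\begin{equation}\label{second}
\ip{z_k-z_{k-1}}{u_k}\ge\tfrac12\big(\|z_k\|^2-\|z_{k-1}\|^2+\|u_k-z_{k-1}\|^2\big)-\Delta(1+\rho)D_k-\eta\tau w_k^2 .
\end{equation}

\emph{Third term.} We have
\begin{equation}\label{third}
\ip{y_k-y_{k-1}}{u_k}=\tfrac12(\|y_k\|^2-\|y_{k-1}\|^2)+\tau\big(1-\tfrac\tau2\big)w_k^2\ge\tfrac12\big(\|y_k\|^2-\|y_{k-1}\|^2+\tau w_k^2\big).
\end{equation}

To combine the estimates, note that $s_k\le\rho(s_{k-1}+\tau w_k)\le\rho s_{k-1}+\tau w_k$. By convexity, $s_k^2-s_{k-1}^2\le\tau(w_k^2-s_{k-1}^2)$. Together with $\Psi_{k-1}\ge0$ and $\Delta_k\ge\Delta_{k-1}$, this gives
\begin{equation}\label{fourth}
\begin{aligned}
&\tfrac{1-\eta}2(\|y_k\|^2-\|y_{k-1}\|^2)+\Delta(\Omega_k-\Omega_{k-1})\\
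&\quad=\tfrac12(\|y_k\|^2-\|y_{k-1}\|^2)-\Delta(\Psi_k-\Psi_{k-1})+\tfrac\eta2(s_k^2-s_{k-1}^2)\\
&\quad\ge\tfrac12(\|y_k\|^2-\|y_{k-1}\|^2)-\Delta_k\Psi_k+\Delta_{k-1}\Psi_{k-1}+\tfrac14(s_k^2-s_{k-1}^2)+\big(\tfrac14-\tfrac\eta2\big)\tau(s_{k-1}^2-w_k^2).
\end{aligned}
\end{equation}
Add (\ref{first}), (\ref{second}) and $1-\eta$ times (\ref{third}), and apply (\ref{fourth}). The terms in $D_k$ cancel. The coefficients of $\tau w_k^2$ and $\tau s_{k-1}^2$ are $\frac14-2\eta$ and $\frac14-\frac32\eta$, and both are at least $\frac18$. In view of (\ref{decomp}), this proves (\ref{energy}).
\end{proof}

We now come to the main convergence theorem.

\begin{theorem}\label{thm-main}
Let $A$ be maximally monotone, let $F\in\cF(M,L)$, and run (\ref{alg}) with the parameters (\ref{param}).

\emph{(i)} The averages $\bar u_n=t_n^{-1}\sum_{k=1}^n\lambda_ku_k$ satisfy, for every $(x,\xi)\in\gra(A+F)$,
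\[
\ip{\xi}{\bar u_n-x}\le\Big(\frac{50M}{n^2}+\frac{17\sqrt{ML}}{n}\Big)\|x_0-x\|^2 .
\]

\emph{(ii)} If $L>0$ and $\zer(A+F)\neq\emptyset$, then $\{y_k\}$ converges weakly to a point of $\zer(A+F)$.

\emph{(iii)} If $A$ is $\mu$-strongly monotone with $0<\mu\le L$, and $x^*$ is the zero of $A+F$, then
\[
\|y_k-x^*\|^2\le3\exp\Big(-\frac{\mu k}{16\sqrt{ML}}\Big)\|x_0-x^*\|^2\qquad(k\ge0).
\]
\end{theorem}

\begin{proof}
Let $A$ be $\mu$-strongly monotone with $\mu\ge0$, and let $(x,\xi)\in\gra(A+F)$. Then $-S_ku_k\in Au_k$ and $\xi-Fx\in Ax$. So Lemma~\ref{lem-main} gives
\begin{equation}\label{descent}
V_k+Q_k+\lambda_k\ip{\xi}{u_k-x}+\mu\lambda_k\|u_k-x\|^2\le V_{k-1}.
\end{equation}

(i) Sum (\ref{descent}) over $k=1,\dots,n$ and use (\ref{Vbounds}) and (\ref{time}).

(ii) Take $x\in\zer(A+F)$ and $\xi=0$. Then $V_k$ decreases to a limit, $\{y_k\}$ and $\{z_k\}$ are bounded, and $Q_k\to0$. For $k\ge\nu_*$ the parameters with indices $k-1$ and $k$ equal constants $\lambda,\tau,\Delta$, with $L\Delta=1/16$, and the coefficient of $G_{k-1}$ in $Q_k$ is $\lambda/2$. Hence $\|u_k-z_{k-1}\|$, $w_k$, $s_k$ and $G_k$ tend to zero. It follows that $z_k-y_k\to0$ and $\Omega_k\to0$. By (\ref{V}), $V_k-\frac{31}{32}\|y_k-x\|^2\to0$, so $\|y_k-x\|$ converges.

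Moreover, $\|Fu_k-p_k\|\le M(w_k+s_{k-1})\to0$. Thus the element $Fu_k-S_ku_k$ of $(A+F)u_k$ tends to zero. Every weak sequential cluster point of $\{u_k\}$, and so of $\{y_k\}$, is therefore a zero of $A+F$. Opial's lemma gives the claim.

(iii) Take $x=x^*$ and $\xi=0$, and let $k\ge\nu_*$. Then $\lambda=1/(8\sqrt{ML})$, and $\tau\ge2/\nu_*$ because $\nu_*\ge3$. The number $\theta=\mu\lambda/2$ satisfies $\theta\nu_*\le3/16$, so $\theta\le\tau/8$. By (\ref{V}), (\ref{Psi}) and (\ref{facts}),
\[
V_{k-1}\le2\|u_k-x^*\|^2+\|u_k-z_{k-1}\|^2+w_k^2+s_{k-1}^2+\tfrac\lambda\tau G_{k-1}.
\]
Hence $\theta V_{k-1}\le\mu\lambda\|u_k-x^*\|^2+Q_k$, and (\ref{descent}) gives $V_k\le(1-\theta)V_{k-1}$. For smaller $k$ we still have $V_k\le V_{k-1}$. Thus $V_k\le e^{-\theta(k-\nu_*)}V_0\le e^{3/16}e^{-\theta k}V_0$ for all $k$. The claim follows from (\ref{Vbounds}), since $\frac{16}7\cdot\frac{25}{24}e^{3/16}<3$.
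\end{proof}

\begin{remark}\label{rem-mu}
In (iii) the algorithm does not use the value of $\mu$. If $L<\mu\le M$, run it with $\mu$ in place of $L$, which is allowed because $\cF(M,L)\subset\cF(M,\mu)$. This proves (\ref{lumpedrate}), for $\cF(M,L)$ and, by Lemma~\ref{lem-class}, for Problem 1. If $F$ is the strongly monotone term, use $A+\mu I$ and $F-\mu I\in\cF(M,L)$. Table~\ref{tab} compares the resulting bounds.
\end{remark}

\begin{table}[htbp]
\centering\small
\caption{Order of the number of evaluations for Problem 1 with $\mu\le L$, omitting the factor $\ln(1/\varepsilon)$.}\label{tab}
\begin{tabular}{l|c|c}
\hline
Method & Evaluates & Number of evaluations\\
\hline\hline
Forward-reflected-backward (\ref{frb}) & $F$ & $M/\mu$\\
Three-operator methods \cite{BD,MT,CV,YZT} & $B$ and $C$ & at least $M/\mu$\\
Accelerated split methods, see (\ref{splitrate}) & $B$ and $C$ & $\sqrt{M/\mu}+L/\mu$\\
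Algorithm (\ref{alg}) & $F$ & $\sqrt{ML}/\mu$ (optimal)\\
Theorem \ref{thm-two} & $F$ and $B$ & $\sqrt{M/\mu}$ of $F$ and $L/\mu$ of $B$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
With $\rho_k=\sigma_k=0$, $\tau_k=1$ and a constant step, (\ref{alg}) is the method (\ref{frb}). If $\sigma_k=0$ and $\rho_k$ is replaced by zero only in the first and last lines, it has the form of the gradient extrapolation method of Lan and Zhou \cite{LZ}. The new ingredients are the reflection against $v_k$ and the identity (\ref{identity}). Comparing the current point with a weighted history is an idea from the theory of multipliers in control \cite{ZF,LRP}.
\end{remark}

\section{Lower complexity bounds}

We start from Nesterov's tridiagonal example \cite{Nesterov}, in which each evaluation reveals one new coordinate. We add a small triangular operator that reveals nothing more, but makes the solution decay much more slowly. The passage to arbitrary deterministic methods uses a resisting oracle, as in Nemirovsky \cite{Nemirovsky}. By translation we take $x_0=0$.

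\begin{theorem}\label{thm-lower}
Let $0<L\le M$, $\mu>0$ and $\dim H\ge2(n+m)+2$. Fix any $(n,m)$-method. In each of the following cases there is an instance of Problem 1 with $A=\mu I$, $B$ linear and skew, $C$ affine, and solution $x^*\ne0$, on which the output $\hat x$ obeys the stated bound.

\emph{(i)} If $\mu\le L/4$, then
\begin{equation}\label{lower}
\|\hat x-x^*\|\ge\exp\Big(-\frac{3\mu n}{\sqrt{ML}}-\frac{3\mu m}{L}\Big)\|x^*\|.
\end{equation}

\emph{(ii)} If $\mu\le M$, then $\|\hat x-x^*\|\ge\exp(-3n\sqrt{\mu/M})\,\|x^*\|$, with $B=0$.
\end{theorem}

Part (ii) is the classical bound for convex minimization. We include it because the same proof gives it.

\begin{proof}
(i) \emph{Step 1: a model problem.} Let $H_0$ be the real Hilbert space of square-integrable functions on the circle $|\zeta|=1$ with real Fourier coefficients, so that $\{\zeta^j\}_{j\in\mathbb Z}$ is an orthonormal basis. Put
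\[
p=\sqrt{M/L}\ge1,\qquad a=\frac{p-1}{p+1}\in[0,1),\qquad \Theta(\zeta)=\frac{\zeta-a}{1-a\zeta}.
\]
On the circle, $|\Theta|=1$ and $|1-\Theta|=(1+a)|1-\zeta|/|1-a\zeta|\le p|1-\zeta|$. Define
\[
c=\tfrac M4|1-\zeta|^2-\tfrac L4|1-\Theta|^2,\qquad b=\tfrac L4(\Theta^{-1}-\Theta).
\]
Then $0\le c\le M$, while $b$ is purely imaginary with $|b|\le L/2$. So multiplication by $c$ is a positive semidefinite operator on $H_0$ of norm at most $M$, and multiplication by $b$ is a skew operator of norm at most $L$. In their sum the term $\Theta$ cancels:
\begin{equation}\label{symbol}
\varphi:=b+c=\tfrac M4(2-\zeta-\zeta^{-1})-\tfrac L2(1-\Theta^{-1}).
\end{equation}

Let $t\in(0,1)$ be the solution of
\begin{equation}\label{root}
\frac{Mt^2}{1-t^2}+\frac{Lpt}{1+pt}=\mu ,
\end{equation}
and let $q=(1-t)/(1+t)$. A direct computation gives $\Theta(1/q)^{-1}=\Theta(q)=(1-pt)/(1+pt)$. Hence the rational function (\ref{symbol}) satisfies $\varphi(1/q)=-\mu$. Put
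\[
\psi(\zeta)=\frac1{1-q\zeta},\qquad d=(\mu+\varphi)\psi .
\]
The pole at $1/q$ cancels in $d$. So $d$ is analytic on $|\zeta|\ge1$ and bounded at infinity, and its Fourier series contains no positive power of $\zeta$.

\emph{Step 2: what evaluations can reach.} Let $E$ be the closed span of $\zeta^{-1},\zeta^{-2},\dots$, and let $E_{i,j}=\zeta^i\Theta^jE$. The space $E$ is invariant under multiplication by $\zeta^{-1}$ and by $\Theta^{-1}$. Therefore $E_{i,j}$ increases with $i$ and with $j$, and
\begin{equation}\label{chain}
d\in E_{1,0},\qquad \varphi E_{i,j}\subset E_{i+1,j},\qquad bE_{i,j}\subset E_{i,j+1}.
\end{equation}
The function $\zeta^n\Theta^m\psi$ is orthogonal to $E_{n,m}$ and has norm $\|\psi\|$. Since $\psi=\sum_{j\ge0}q^j\zeta^j$, the inner product of $\psi$ with an element of $H_0$ that is analytic on the closed disc is the value of that element at $q$. In particular, $\ip{\psi}{\zeta^n\Theta^m\psi}=q^n\Theta(q)^m\psi(q)=q^n\Theta(q)^m\|\psi\|^2$. Consequently,
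\begin{equation}\label{distance}
\dist(\psi,E_{n,m})\ge q^n|\Theta(q)|^m\|\psi\|.
\end{equation}

\emph{Step 3: the resisting oracle.} We build subspaces $\{0\}=X_0\subset X_1\subset\cdots$ of $H_0$, and a linear isometry $O$ from them into $H$, while the method runs. Suppose that $O$ is defined on $X_{i-1}$ and that the $i$th query is at $x_i$. Let $h_i\in X_{i-1}$ represent the functional $h\mapsto\ip{x_i}{Oh}$ on $X_{i-1}$. Set $h_i'=\varphi h_i-d$ if $F$ is queried, and $h_i'=bh_i$ if $B$ is queried. Put $X_i=X_{i-1}+\mathbb Rh_i'$. Extend $O$ isometrically so that $O(X_i\ominus X_{i-1})$ is orthogonal to $x_1,\dots,x_i$, and answer $Oh_i'$.

After $N\le n+m$ queries the method returns $\hat x$. By (\ref{chain}), $X_N\subset E_{n,m}$. Let $Y=X_N+\mathbb R\psi$, and extend $O$ so that $O(Y\ominus X_N)$ is orthogonal to $x_1,\dots,x_N,\hat x$. Each extension needs at most one unit vector orthogonal to at most $2N+1$ given vectors, so it is possible. With $P$ the orthogonal projection onto $Y$ and $O^*:H\to Y$ the adjoint of $O$, define
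\[
Bx=OP(b\,O^*x),\qquad Cx=OP(c\,O^*x-d).
\]
Together with $A=\mu I$, this is an instance of Problem 1, and its solution is $x^*=O\psi$. By construction $O^*x_i=h_i$, so all answers were correct for this instance. Also $O^*\hat x\in X_N$. Hence (\ref{distance}) gives
\[
\|\hat x-x^*\|\ge\|O^*\hat x-\psi\|\ge q^n|\Theta(q)|^m\|x^*\|.
\]

\emph{Step 4: the two factors.} By (\ref{root}), $pt/(1+pt)\le\mu/L\le1/4$. Thus $t\le pt\le4\mu/(3L)\le1/3$. We have $\ln\frac{1+s}{1-s}\le\frac{2s}{1-s^2}$ on $[0,1)$, and the right side is at most $\frac94s$ for $s\le\frac13$. So $\Theta(q)\ge e^{-3\mu/L}$ and $q\ge e^{-3\mu/(Lp)}=e^{-3\mu/\sqrt{ML}}$. This proves (\ref{lower}).

(ii) Repeat Steps 1--3 with $p=1$ and with $L$ replaced by zero in $b$, $c$ and (\ref{root}). Queries of $B$ return zero, so $X_N\subset E_{n,0}$ and $\|\hat x-x^*\|\ge q^n\|x^*\|$. Now $t^2=\mu/(M+\mu)$, so $\ln(1/q)\le2t/(1-t^2)=2\sqrt{\mu(M+\mu)}/M\le3\sqrt{\mu/M}$.
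\end{proof}

\begin{remark}\label{rem-opt}
Taking $m=0$, and using (i) for $\mu\le L/4$ and (ii) otherwise, we see that (\ref{lumpedrate}) is optimal for Problem 1. It is also optimal for $\cF(M,L)$: apply (i) with $M/2$ and $L/2$ when $\mu\le L/8$, and (ii) otherwise. For general $m$ and $\mu\le L/4$, a method that always reduces the distance by the factor $\varepsilon$ must have
\[
n\ge\frac{\sqrt{ML}}{6\mu}\ln\frac1\varepsilon\qquad\text{or}\qquad m\ge\frac{L}{6\mu}\ln\frac1\varepsilon .
\]
\end{remark}

\section{Applications}

Because Lemma~\ref{lem-main} allows arbitrary points $u_k$, several copies of the algorithm can be coupled. We use this first for general sums, and then to match Theorem~\ref{thm-lower} for every $m$.

\medskip
\textbf{Problem 2.} Given a maximally monotone operator $A$ and operators $F_i\in\cF(M_i,L_i)$, $i=1,\dots,r$, each with its own oracle,
\[
\text{find } x\in H \text{ such that } 0\in Ax+F_1x+\dots+F_rx.
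\]

Each operator receives its own clock on a common interval $[0,T]$. Let $n_i$ be the least $n$ with $t_n\ge T$, where $t_n$ is computed from $(M_i,L_i)$. By (\ref{time}),
\begin{equation}\label{counts}
n_i\le1+\sqrt{48M_iT}+16\sqrt{M_iL_i}\,T.
\end{equation}
Multiply both $M_i$ and $L_i$ by $t_{n_i}/T\ge1$ when forming the parameters (\ref{param}). This keeps $F_i$ in the class, leaves $\nu_k$ unchanged, and makes $t_{n_i}=T$.

Give $F_i$ its own copy of the variables in (\ref{alg}), marked by a superscript $i$ and started at $x_0$. Put $S^i(t)=S^i_k$ for $t\in(t^i_{k-1},t^i_k]$. Replace the second line of (\ref{alg}) by
\begin{equation}\label{multi}
0\in Au(t)+\sum_{i=1}^rS^i(t)u(t),\qquad u^i_k=\frac1{\lambda^i_k}\int_{t^i_{k-1}}^{t^i_k}u(t)\,dt,
\end{equation}
and return $\bar u=\frac1T\int_0^Tu(t)\,dt$.

This is a finite, explicit procedure. The map $S^i_k$ depends only on the values of $u$ up to time $t^i_{k-1}$. The function $u$ is constant between consecutive points of the merged grids. Each of its values costs one resolvent of $A$, since $\sum_iS^i(t)$ is a positive multiple of $I$ plus a constant. In total, $F_i$ is evaluated $n_i$ times, and at most $\sum_in_i$ resolvents are used.

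\begin{theorem}\label{thm-sum}
In Problem 2, let $A$ be $\mu$-strongly monotone with $\mu\ge0$. For every $(x,\xi)\in\gra(A+\sum_iF_i)$,
\[
\ip{\xi}{\bar u-x}+\mu\|\bar u-x\|^2\le\frac{25r}{24T}\|x_0-x\|^2 .
\]
\end{theorem}

\begin{proof}
Put $I^i(t)=\int_0^t\ip{S^i(s)u(s)-F_ix}{u(s)-x}\,ds$. The function $u\mapsto\ip{S^i_ku-F_ix}{u-x}$ is convex. Jensen's inequality on each interval and Lemma~\ref{lem-main} therefore give
\begin{equation}\label{supply}
I^i(t^i_k)\ge V^i_k-V^i_0+\sum_{j=1}^kQ^i_j .
\end{equation}
By (\ref{multi}) and the monotonicity assumption on $A$,
\[
\int_0^T\big(\ip{\xi}{u(t)-x}+\mu\|u(t)-x\|^2\big)\,dt\le-\sum_iI^i(T)\le\sum_iV^i_0 .
\]
The claim follows from Jensen's inequality and (\ref{Vbounds}).
\end{proof}

\begin{remark}
Let $0<\mu\le\min_iM_i$. The choice $T=5r/\mu$ halves the distance to the solution. For fixed $r$, restarting and (\ref{counts}) give $O(\mu^{-1}\sqrt{M_i\max\{L_i,\mu\}}\ln(1/\varepsilon))$ evaluations of $F_i$, for all $i$ at once. Each count is optimal, by Remark~\ref{rem-opt} with the other operators equal to zero. For variational inequalities, the two extreme cases $L_i\in\{0,M_i\}$ are covered by the sliding methods of \cite{LO,KB}. We take from them the idea of giving each operator its own proximal term and its own frequency.
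\end{remark}

We return to Problem 1 with access to $F$ and $B$. Forming $C=F-B$ at every step would cost $\sqrt{M/\mu}$ evaluations of $B$, which is too many when $L$ is small. Instead we subtract an old value of $B$.

\begin{theorem}\label{thm-two}
In Problem 1, let $A$ be $\mu$-strongly monotone with $0<\mu\le L$, and let $x^*$ be the solution. A point $\bar u$ with $\|\bar u-x^*\|\le\frac12\|x_0-x^*\|$ can be computed with $O(\sqrt{M/\mu})$ evaluations of $F$ and $O(L/\mu)$ evaluations of $B$.
\end{theorem}

\begin{proof}
Run (\ref{multi}) with $F_1=C\in\cF(M,0)$, $F_2=B\in\cF(L,L)$ and $T=17/\mu$. Symbols without a superscript refer to the first clock, which has $n=n_1=O(\sqrt{M/\mu})$ steps. Put
\[
h=1+\Big\lfloor\frac{M}{64nL}\Big\rfloor,\qquad \hat k=h\lfloor k/h\rfloor,
\]
and use $Fy_k-By_{\hat k}$ in place of $Cy_k$. This needs $n$ evaluations of $F$ and at most $1+n/h\le1+64n^2L/M=O(L/\mu)$ evaluations of $B$. By (\ref{counts}), the second clock needs $O(L/\mu)$ more evaluations of $B$.

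Let $v'_k,z'_k,S'_k$ be the quantities actually computed by the first clock. Let $v_k,z_k,S_k$ be those obtained from the same points $u_k$ with the exact values $Cy_k$. The points $y_k$ are the same in both cases, and (\ref{supply}) holds for the unprimed quantities. Take $x=x^*$, and put $R=\|x_0-x^*\|$ and $U=\max_{0\le k\le n}\|u_k-x^*\|$.

\emph{The error.} On the first clock $\nu_k=k+1$ and $\tau_k=6/(k+7)$. Hence
\begin{equation}\label{tau}
\rho_k\tau_{k-1}=\frac{k+1}{k+6}\,\tau_k\le\Big(1-\frac{\tau_k}2\Big)\tau_k,\qquad \lambda_k\tau_k\le\lambda_k\tau_{k-1}\le\frac1{4M}.
\end{equation}
In particular, $\pi_{k,j}\le\tau_k$ for $1\le j\le k$. Since $y_k-y_{\hat k}=\sum_{\hat k<j\le k}\pi_{k,j}(u_j-y_{\hat k})$, the error in $Cy_k$ satisfies
\[
\|By_k-By_{\hat k}\|\le\gamma\tau_k,\qquad \gamma:=2(h-1)LU.
\]
By induction, (\ref{tau}) gives $\|v'_k-v_k\|\le2\gamma\tau_k$. Also $z'_0=z_0$, and $\|z'_k-z_k\|\le2\lambda_k\gamma(\tau_k+\tau_{k-1})\le\gamma/M$ for $k\ge1$. The difference $\delta_k=\lambda_k(S'_ku-S_ku)$ does not depend on $u$, and
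\[
\|\delta_k\|\le4\gamma\lambda_k\tau_{k-1}+\frac\gamma M\le\frac{2\gamma}M\le\frac{U}{16n}.
\]

\emph{The energy bound.} We claim that $I^2(t)\ge-V^2_0$ for every $t\in[0,T]$, and not only on the grid of the second clock. Indeed, (\ref{energy}) holds for every choice of the next point, and $V^2_k\ge0$ for each choice. So the integrand of $I^2$ is at least $-V^2_{k-1}/\lambda^2_k$ throughout $(t^2_{k-1},t^2_k]$. Together with (\ref{supply}) at $t^2_{k-1}$, this proves the claim.

Integrating the strong monotonicity inequality for $A$ over $[0,t_k]$ gives
\[
\mu\int_0^{t_k}\|u(t)-x^*\|^2dt+I^1(t_k)+I^2(t_k)\le-\sum_{j=1}^k\ip{\delta_j}{u_j-x^*}\le\frac{U^2}{16}.
\]
Hence, for $0\le k\le n$,
\[
\mu\int_0^{t_k}\|u(t)-x^*\|^2dt+V_k+\sum_{j=1}^kQ_j\le Z:=\frac{25}{12}R^2+\frac{U^2}{16}.
\]
For $k\ge1$ it follows that $\|u_k-x^*\|\le\|u_k-z_{k-1}\|+\|z_{k-1}-x^*\|\le2\sqrt{2Z}$. Since also $R^2\le Z$, we get $U^2\le8Z$, and therefore $Z\le\frac{25}6R^2$. Taking $k=n$ yields $\|\bar u-x^*\|^2\le Z/17\le R^2/4$.
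\end{proof}

We can now determine the complexity of Problem 1 without strong monotonicity. Let $\mathcal E(n,m)$ be the infimum of all $\varepsilon$ for which some $(n,m)$-method guarantees
\[
\dist\big(0,(A+B+C)\hat x\big)\le\varepsilon\,\dist\big(x_0,\zer(A+B+C)\big)
\]
on every instance that has a solution.

\begin{theorem}\label{thm-minimax}
There are absolute constants $c_1,c_2>0$ with the following property. If $H$ is infinite-dimensional, $0<L\le M$, $n\ge1$ and $m\ge0$, then
\[
c_1\Big(\frac M{n^2}+\min\Big\{\frac{\sqrt{ML}}n,\frac L{m+1}\Big\}\Big)\le\mathcal E(n,m)\le c_2\Big(\frac M{n^2}+\min\Big\{\frac{\sqrt{ML}}n,\frac L{m+1}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} On the instances of Theorem~\ref{thm-lower}, the residual is at least $\mu\|\hat x-x^*\|$. Part (ii) with $\mu=M/n^2$ gives $\mathcal E(n,m)\ge e^{-3}M/n^2$. Part (i) with $\mu=\frac14\min\{\sqrt{ML}/n,L/(m+1)\}$ gives $\mathcal E(n,m)\ge e^{-3/2}\mu$.

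\emph{Upper bound.} We use recursive regularization \cite{AZ,CL}. Fix $\mu_1>0$ and put $\mu_j=2^{j-1}\mu_1$. Let $N\ge0$ be the number of indices $j\ge1$ with $\mu_j\le M$, so that $M<2^N\mu_1$. Let $x_0^*$ be the solution nearest to $x_0$, $R=\|x_0-x_0^*\|$ and $A_0=A$. For $j=1,\dots,N$, put
\[
A_j=A_{j-1}+\mu_j(\,\cdot-x_{j-1}),
\]
and let $x_j^*$ be the zero of $A_j+F$. Starting from $x_{j-1}$, compute $x_j$ with $\|x_j-x_j^*\|\le\frac14\|x_{j-1}-x_j^*\|$. The operator $A_j$ is $\mu_j$-strongly monotone, and each of its resolvents costs one resolvent of $A$. With $\lambda=1/(2M)$, return
\[
\hat x=J_{\lambda A}(x_N-\lambda Fx_N).
\]

The point $x_j^*$ is the image of $x_{j-1}$ under a resolvent of $A_{j-1}+F$. By firm nonexpansiveness, both $\|x_j^*-x_{j-1}\|$ and $\|x_j^*-x_{j-1}^*\|$ are at most $\|x_{j-1}-x_{j-1}^*\|$. Hence $\|x_j-x_j^*\|\le4^{-j}R$ and $\|x_N^*-x_{j-1}\|\le\frac43\,4^{1-j}R$. Therefore
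\[
\xi:=\sum_{j=1}^N\mu_j(x_{j-1}-x_N^*)\in(A+F)x_N^*,\qquad \|\xi\|\le\tfrac83\mu_1R .
\]
Since $x_N^*=J_{\lambda A}(x_N^*-\lambda Fx_N^*+\lambda\xi)$ and $\lambda F$ is nonexpansive, $\|\hat x-x_N\|\le3\cdot4^{-N}R+\lambda\|\xi\|$. The vector $\lambda^{-1}(x_N-\hat x)+F\hat x-Fx_N$ lies in $(A+F)\hat x$, and its norm is at most
\[
4M\|\hat x-x_N\|\le12M4^{-N}R+2\|\xi\|\le18\mu_1R .
\]

It remains to count evaluations. If every stage uses Remark~\ref{rem-mu}, summing geometric series gives $O(\sqrt{M/\mu_1}+\sqrt{ML}/\mu_1)$ evaluations of $F$ and none of $B$. Take $\mu_1=c(M/n^2+\sqrt{ML}/n)$ with a large absolute constant $c$. Then the stages use fewer than $n$ evaluations, which leaves one for $\hat x$.

Alternatively, apply Theorem~\ref{thm-two} twice in each stage with $\mu_j\le L$, and use Remark~\ref{rem-mu} in the others. This costs $O(\sqrt{M/\mu_1})$ evaluations of $F$ and $O(L/\mu_1)$ evaluations of $B$. For $\mu_1=c(M/n^2+L/(m+1))$ with $c$ large, these numbers are smaller than $n$ and $m+1$. The better of the two choices gives the upper bound.
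\end{proof}

\begin{remark}\label{rem-coco}
Suppose that $C$ is only $(1/M)$-cocoercive, as in \cite{YZT}. Then $F\in\cF(2M,2M)$, and the first count above gives the residual $O(M/n)$ without splitting. By \cite{PR}, in the worst case a deterministic method with $n$ evaluations of a nonexpansive map $P$ has fixed-point residual of order at least $1/n$, per unit of initial distance. Taking $A=B=0$ and $C=\frac M2(I-P)$ shows that the order $M/n$ cannot be improved for any $m$. So cocoercivity alone lets splitting reduce $n$ by at most a constant factor. The larger gain in Theorem~\ref{thm-minimax} comes from the gradient structure.
\end{remark}

\begin{remark}
Let $\Phi(x,y)$ be convex-concave and twice continuously differentiable, with $M$-Lipschitz gradient and $\|\nabla^2_{xy}\Phi\|\le L\le M$. By Lemma~\ref{lem-class}(ii), $(\nabla_x\Phi,-\nabla_y\Phi)\in\cF(M,L)$. When both moduli of strong convexity equal $\mu$, algorithm (\ref{alg}) thus attains the bound of Wang and Li \cite{WL} in a single loop, with constraints allowed and without additional logarithms. Our lower bound does not apply to this subclass, whose oracle complexity is the subject of the recent preprint \cite{Saddle}.
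\end{remark}

\begin{remark}
Consider a linear system $Kx=d$, where the symmetric part of $K$ has spectrum in $[\mu,M+\mu]$ and the skew part $B$ has norm at most $L$. Since $K^*=K-2B$, separate access to $B$ amounts to access to the transpose. Knowledge of $d$ is worth one evaluation of $F$. Let $\kappa=M/\mu\ge16$ and $L=\sqrt{M\mu}$. In high dimension, deterministic transpose-free solvers then have worst-case complexity of order $\kappa^{3/4}\ln(1/\varepsilon)$. With the transpose, the order is $\kappa^{1/2}\ln(1/\varepsilon)$.
\end{remark}

\section{Conclusions and future works}

We have determined, up to absolute constants, what separate evaluations of $B$ are worth in Problem 1. Without them, the constant $L$ in the accelerated rate must be replaced by $\sqrt{ML}$. A single-loop reflected algorithm attains that rate for all operators of bounded circulation. Separate evaluations improve the order only once their number exceeds a multiple of $n\sqrt{L/M}$. Three questions remain.

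(i) \emph{Randomized methods.} Theorem~\ref{thm-lower} is proved for deterministic methods only. Does it remain true when the queries may be random?

(ii) \emph{Unknown circulation.} Algorithm (\ref{alg}) needs upper bounds for $M$ and $L$, and we have not optimized its constants. Can a line search estimate $L$ along the trajectory without loss in the rate?

(iii) \emph{Short resolvent steps.} The steps in (\ref{alg}) grow to order $1/\sqrt{ML}$, whereas (\ref{orfb}) uses steps of order $1/M$. What is the optimal rate if $J_{\lambda A}$ is available only for $\lambda=O(1/M)$?

\end{document}
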